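# On the Dirichlet Scale Parameter and the Sample Size Needed to Recover a Sparse Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-throughput data, the number $n$ of variables can far exceed the number $N$ of samples. We determine when the graph with the highest Dirichlet (BDeu) marginal likelihood is nevertheless the true one, up to Markov equivalence. The scale parameter $\alpha$ is the only regularizer: there is no sparsity prior and no limit on the number of parents. We consider discrete networks of bounded degree that are uniformly positive and locally faithful, and whose marginals are bounded away from uniform. For every such network, order $\log n\,\log\log n$ samples are *necessary and sufficient*. Below this order all values of $\alpha$ fail, even if chosen after seeing the data. Above it, $\alpha=\exp(-\sqrt{N\log n})$ succeeds. If dependence also decays exponentially with distance, and $\alpha$ is not exponentially small in $N$, we find the exact leading constant in terms of a rate-distortion problem with erasures. The threshold is caused by large parent sets that memorize part of the data and have no effective parameters.

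## 1 Introduction

A prior over the parameters of a Bayesian network also regularizes its structure. Steck and Jaakkola [18] showed that the marginal likelihood is of order $\alpha^{d_{\rm EP}}$ as the Dirichlet scale parameter $\alpha$ vanishes, where $d_{\rm EP}$ is an *effective number of parameters* that discounts empty cells. This has two opposite consequences. A small $\alpha$ penalizes edges while the contingency tables are full, but it can reward edges once the tables are sparse. With many variables, both kinds of table occur in the same data set. Can $\alpha$ then be chosen so that the true structure wins, and how much data does this take?

Later work documented the sensitivity of the learned graph to $\alpha$ [16], analyzed and approximated its effect [17, 21], and exposed anomalies on sparse tables [15, 20]. Consistency for a fixed number of variables is classical [5]. Sample-size bounds for related discrete scores concern the fitted distribution [10] or individual competing graphs [25], or they restrict the in-degree and grow quadratically in $n$ [2]. High-dimensional guarantees exist for Gaussian models with explicit sparsity penalties or priors [1, 13, 22, 24]. We know of no earlier work that determines the sample complexity of the unrestricted BDeu maximizer.

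Section 3 shows that it is of order $\log n\log\log n$ for sparse, positive, locally faithful networks with non-uniform marginals. It also shows that maximizing the marginal likelihood jointly over $\alpha$ and the graph, as considered in [16, 17, 18], needs at least polynomially many samples on these networks. Section 4 obtains the exact constant under a mixing condition, for $\alpha$ not exponentially small in $N$. Section 5 evaluates it in an example. All results concern the global maximizer of the score, and we do not address the cost of computing it.

## 2 Scores of Families

Let the variables $X_i$, $i\in V=\{1,\dots,n\}$, have $r\ge2$ states each. The data $D$ consist of $N$ i.i.d. rows, and $D_S$ denotes the columns in $S$. Hats denote empirical quantities, and logarithms are natural. We use standard facts about entropy and the method of types from [6].

A *family* $(i,S)$ is a variable together with a parent set. The rows sharing a configuration of $S$ form a *cell*, and $K(S)$ is the number of nonempty cells. The value of $X_i$ in a row is its *label*. A row is *new* if it is the first in its cell. It is a *mismatch* if its label differs from that of the first row in its cell.

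Suppose that $u_t$ earlier rows lie in the cell of row $t$, and that $v_t$ of them share its label. The BDeu score [3, 11] of a directed acyclic graph $m$ with parent sets $\Pi_i$ is

$$\log p(D|\alpha,m)=\sum_i\sigma_\alpha(i|\Pi_i),\qquad \sigma_\alpha(i|S)=\sum_{t=1}^N\log\frac{v_t+a/r}{u_t+a},\qquad a=\alpha r^{-|S|}. \tag{1}$$

Markov equivalent graphs have equal scores. We can also write $\sigma_\alpha(i|S)=F_\alpha(S\cup i)-F_\alpha(S)$, where, in terms of the counts $N_{x_T}$,

$$F_\alpha(T)=\log\frac{\Gamma(\alpha)}{\Gamma(N+\alpha)}+\sum_{x_T}\log\frac{\Gamma(N_{x_T}+\alpha r^{-|T|})}{\Gamma(\alpha r^{-|T|})}.$$

The effective number of parameters of a family [18] is ${\rm ep}(i|S)=K(S\cup i)-K(S)$. It vanishes exactly when the labels are constant on each cell. Put $\lambda=\log(1/\alpha)$. The following bounds are non-asymptotic versions of Proposition 1 in [18].

**Lemma 1:** *For every $\alpha$ we have $\sigma_\alpha(i|S)\le-K(S)\log r$. For $\alpha\le1$,*

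$$\sigma_\alpha(i|S)\ge-K(S)\log r-1-\log N\qquad\text{if }{\rm ep}(i|S)=0, \tag{2}$$

$$\sigma_\alpha(i|S)\le\sigma_1(i|S)-\lambda\,{\rm ep}(i|S)+1+\log N, \tag{3}$$

$$F_\alpha(T)=-N\hat H(X_T)-(K(T)-1)\lambda+O(\log N)\qquad\text{if }|T|\text{ is bounded}. \tag{4}$$

*Proof.* New rows contribute $-\log r$ to Eq. 1, and no term is positive. Let $a_1=r^{-|S|}$. The sum of $a_1/u_t$ over the rows that are not new is at most $1+\log N$. For such a row, the ratio in Eq. 1 is at least $(1+a_1/u_t)^{-1}$ if $v_t=u_t$, which gives Eq. 2. The ratio is at most $1+a_1/u_t$ times its value at $\alpha=1$, with an extra factor $\alpha$ in the ${\rm ep}(i|S)$ rows where $v_t=0<u_t$. This gives Eq. 3. Eq. 4 follows from Stirling's formula and $\Gamma(M+b)/\Gamma(b)=b\,(M-1)!\,e^{O(\log N)}$ for $b\le1\le M\le N$. ∎

## 3 Recovery of Structure

Let the true distribution $P$ factorize according to a graph $m^*$ with parent sets $\Pi_i^*$. We consider any sequence of networks with $n,N\to\infty$ that satisfies the following, for fixed $r$, $d\ge1$ and $\eta,\gamma>0$.

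* **(A1) Sparsity and positivity.** Each node has at most $d$ neighbors in $m^*$, and $P(x_i|x_{V\setminus i})\ge\eta$.
* **(A2) Local faithfulness.** We have $I(X_i;X_j|X_S)\ge\gamma$ whenever $S\subseteq V\setminus\{i,j\}$, $|S|\le2d$, and $i,j$ are adjacent in $m^*$ or have a common child in $S$.
* **(A3) Non-uniform marginals.** We have $H(X_i)\le\log r-\gamma$ for all $i$.

By (A1), $\eta\le P(x_i|x_S)\le1-\eta$ for every $S\not\ni i$. Condition (A2) is a quantitative form of adjacency faithfulness and of the collider half of orientation faithfulness [14], imposed only for small conditioning sets. Section 5 shows that (A3) cannot be dropped.

We say that $\alpha$ *succeeds* if the maximizers of $p(D|\alpha,m)$ over all graphs are exactly those equivalent to $m^*$. It *fails* if some graph scores strictly higher than $m^*$. We write "whp" for "with probability tending to one". Positive constants $c,C$ do not depend on $n$, $N$ or $\alpha$, and may change from line to line.

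**Theorem 1:** *Under (A1)–(A3) there are $c,C>0$, depending only on $r,d,\eta,\gamma$, such that the following hold whp.*

*(a) If $N\ge C\log n\log\log n$, then every $\alpha$ with*

$$e^{-cN}\le\alpha\le(nN)^{-C} \tag{5}$$

*succeeds.*

*(b) If $N\le c\log n\log\log n$, then every $\alpha>0$ fails.*

*(c) If $N\le n^c$, then every $\alpha\ge n^{-c}$ fails. For any $N$, if $m^*$ has an edge, then every $\alpha\le e^{-CN}$ fails.*

Each statement holds for all its values of $\alpha$ simultaneously, so it covers data-dependent choices. The value $\alpha=\exp(-\sqrt{N\log n})$ eventually satisfies Eq. 5 whenever $N/\log n\to\infty$, whatever the constants are.

We first record what happens on small tables. Let $N/\log n\to\infty$ and $\ell(T)=\log P(D_T)$. Whp, uniformly over $\alpha\le1$ and over sets $T$ of any fixed bounded size,

$$F_\alpha(T)=\ell(T)-(r^{|T|}-1)\lambda+O(\log(nN)),\qquad \ell(T)=-NH(X_T)+o(N). \tag{6}$$

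Indeed, Hoeffding's inequality gives $\hat P_T=P_T+o(1)$, and hence $K(T)=r^{|T|}$. Moreover, $-N\hat H(X_T)-\ell(T)=N\,{\rm KL}(\hat P_T\|P_T)$ exceeds $u$ with probability at most $(N+1)^{r^{|T|}}e^{-u}$. Eq. 6 now follows from Eq. 4 and a union bound. In particular,

$$\sigma_\alpha(i|T)=-NH(X_i|X_T)-(r-1)r^{|T|}\lambda+o(N). \tag{7}$$

On small families, a polynomially small $\alpha$ thus acts like the penalty of the extended BIC [4].

### 3.1 Small Scale Parameter

This section proves Theorem 1(a). Fix a constant $k\ge2(d+1)r^{d+1}$. Call a family *cheap* if $|S|>k$ and ${\rm ep}(i|S)\le|S|$. We first show that cheap families are the only obstacle to recovery.

**Proposition 1:** *Assume (A1), (A2) and $N/\log n\to\infty$. There are $c,C$, depending also on $k$, such that whp the following holds for all $\alpha$ satisfying Eq. 5. Every graph that has no cheap family and is not equivalent to $m^*$ scores strictly lower than $m^*$.*

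*Proof.* We measure the difference between two graphs in a way that ignores reorientations within an equivalence class. Let

$$\mathcal C(m)=\{T\cup i:\ i\in V,\ T\subseteq\Pi_i\}.$$

Apart from singletons, this is the support of the characteristic imset of [19]. It determines the skeleton and the v-structures, and hence the equivalence class [23]. For a set function $f$, define $f^\circ$ by $f(T)=\sum_{U\subseteq T}f^\circ(U)$. Then

$$f(\Pi_i\cup i)-f(\Pi_i)=\sum_{T\subseteq\Pi_i}f^\circ(T\cup i).$$

For $f(T)=r^{|T|}$ we get the weights $w(T):=f^\circ(T)=(r-1)^{|T|}\ge1$. The weight of a collection of sets is the sum of their weights.

Fix a topological order of $m$. A nonempty set with last element $i$ lies in $\mathcal C(m)$ exactly when its other elements lie in $\Pi_i$. Call $i$ *big* if $|\Pi_i|>k$. Let $\mathcal C'$ consist of the sets in $\mathcal C(m)$ whose last element is not big, and put

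$$\mathcal A=\mathcal C'\setminus\mathcal C(m^*),\qquad\mathcal R=\mathcal C(m^*)\setminus\mathcal C'.$$

Let $\mathcal A_i,\mathcal R_i$ be their members with last element $i$. Define

$$z_i=|\mathcal A_i|+|\mathcal R_i|+1_{\{i\text{ big}\}}|\Pi_i|,\qquad g_i=w(\mathcal A_i)-w(\mathcal R_i)+1_{\{i\text{ big}\}}|\Pi_i|.$$

If $m$ is not equivalent to $m^*$, then $z=\sum_iz_i\ge1$. Let $\Delta$ be the score of $m$ minus that of $m^*$. If $m$ has no cheap family, Eqs. 3 and 6 give

$$\Delta\le\Phi-\lambda\sum_ig_i+Cz\log(nN), \tag{8}$$

where

$$\begin{aligned}\Phi&=\sum_{T\in\mathcal A}\ell^\circ(T)-\sum_{T\in\mathcal R}\ell^\circ(T)+\sum_{i\text{ big}}\sigma_1(i|\Pi_i)\\&=\sum_{i\text{ not big}}\log P(D_i|D_{\Pi_i})+\sum_{i\text{ big}}\sigma_1(i|\Pi_i)-\log P(D).\end{aligned} \tag{9}$$

*The penalty.* Call $i$ *wrong* if $|\Pi_i|\le2d$ and $\mathcal R_i\ne\emptyset$, and let $v$ be the number of wrong nodes. The sets of $\mathcal C(m^*)$ containing $i$ have total weight at most $w_0=(d+1)(r-1)r^d$. Hence $z_i$ and $|g_i|$ are bounded at wrong nodes. At every other node, $g_i\ge z_i/3$:

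* If $\mathcal R_i=\emptyset$, then $g_i\ge z_i$.
* If $i$ is big, then $|\Pi_i|\ge2w_0$, so $g_i\ge|\Pi_i|/2$ and $z_i\le3|\Pi_i|/2$.
* If $2d<|\Pi_i|\le k$, then $w_i:=(r-1)r^{|\Pi_i|}\ge2w_0$, so $g_i\ge w_i/2$ and $z_i\le3w_i/2$.

For $C$ large enough in Eq. 5, Eq. 8 therefore yields

$$\Delta\le\Phi-\lambda z/4+C_1\lambda v. \tag{10}$$

*First bound on $\Phi$.* By the second line of Eq. 9, $e^\Phi$ is the ratio of a probability distribution on data sets to $P(D)$, so $\mathbb Ee^\Phi=1$. By the first line, $\Phi$ depends on $m$ only through $\mathcal A$, $\mathcal R$ and the big families. For given $z$ these can be chosen in $n^{O(z)}$ ways. Markov's inequality and a union bound show that whp, for all $m$ with $z\ge1$,

$$\Phi\le Cz\log n. \tag{11}$$

*Second bound on $\Phi$.* Whp, $\sigma_1(i|S)\le-NH(X_i|X_S)+2\delta N|S|$ for all families with $S\neq\emptyset$, where $\delta=(\log n/N)^{1/3}$. To see this, apply Markov's inequality to $e^{\sigma_1(i|S)}/P(D_i|D_S)$ and Hoeffding's inequality to $\log P(D_i|D_S)$. The failure probability is at most $2e^{-c\delta^2N|S|}$, and its sum over all families tends to zero. Inserting this bound and Eq. 6 into the first line of Eq. 9 gives

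$$\Phi\le-N\Big[\sum_iH(X_i|X_{\Pi_i})-H(X_V)\Big]+o(N)z.$$

The bracket equals $\sum_iI(X_i;X_{{\rm pred}(i)}|X_{\Pi_i})$, with predecessors taken in the order of $m$.

Let $i$ be wrong and $T\in\mathcal R_i$. Some $j\in T\setminus i$ is not in $\Pi_i$. Also, some $h\in T$ has all other elements of $T$ as parents in $m^*$. If $h=i$, then $i$ and $j$ are adjacent in $m^*$. If $h\notin\Pi_i\cup i$, we may take $j=h$, with the same conclusion. Otherwise $h\in\Pi_i$ is a common child of $i$ and $j$. In each case (A2) shows that node $i$ contributes at least $\gamma$ to the bracket. Thus

$$\Phi\le-\gamma Nv+o(N)z. \tag{12}$$

If $v\le z/(8C_1)$, Eqs. 10 and 11 give $\Delta\le z(C\log n-\lambda/8)<0$. Otherwise Eqs. 10 and 12 give $\Delta\le v(-\gamma N+o(N)+C_1\lambda)$, which is negative for $\lambda\le cN$. ∎

It remains to exclude cheap families. A family is *dominated* if a subset of its parents has a strictly higher score. Dominated families cannot occur in a maximizer. Put

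$$\varepsilon_0=\frac{\gamma}{2\log r},\qquad s_0=\Big\lceil\frac2\eta\log N\Big\rceil.$$

By Lemma 1, (A3) and Eq. 7, for $0\le\lambda\le cN$,

$$K(S)>(1-\varepsilon_0)N\quad\Longrightarrow\quad\sigma_\alpha(i|S)\le-N\big(H(X_i)+\gamma/2\big)<\sigma_\alpha(i|\emptyset). \tag{13}$$

We will repeatedly use an elementary bound. If each row is "bad" with conditional probability at most $q$ given the earlier rows, then

$$\Pr(\text{at least }\varepsilon N\text{ rows are bad})\le2^Nq^{\varepsilon N}. \tag{14}$$

**Lemma 2:** *Assume (A1) and $N/\log n\to\infty$.*

*(i) Whp, $K(S)>(1-\varepsilon_0)N$ for all $S$ with $|S|\ge s_0$.*

*(ii) For any $\varepsilon>0$ and all sufficiently large $k$, whp every cheap family with $|S|\le s_0$ has at most $\varepsilon N$ mismatches.*

*(iii) A given family has both $K(S)\le(1-\varepsilon_0)N$ and at most $\eta\varepsilon_0N/2$ mismatches with probability at most $e^{-\eta\varepsilon_0N/8}$.*

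*Proof.* (i) Since $K$ is monotone, it suffices to treat $|S|=s_0$. Each configuration then has probability at most $N^{-2}$, so a row falls into an occupied cell with conditional probability at most $1/N$. Apply Eq. 14 and note that $n^{s_0}2^NN^{-\varepsilon_0N}\to0$.

(ii) Let $s=|S|$. All mismatches of a cheap family lie in at most $s$ cells. The probability that some $s$ configurations of some set of size $s$ contain $\varepsilon N$ rows is at most

$$n^s\,r^{s^2}\,2^N\big(s(1-\eta)^s\big)^{\varepsilon N}.$$

For large $k$ and $k<s\le s_0$, this is at most $e^{-\varepsilon\eta sN/4}$. Sum over $s$.

(iii) Condition on $D_S$ and reveal the labels in order. Each of the $N-K(S)\ge\varepsilon_0N$ rows that are not new is a mismatch with conditional probability at least $\eta$. Apply the Chernoff bound. ∎

*Proof of Theorem 1(a).* Choose $k$ by Lemma 2(ii) with $\varepsilon=\eta\varepsilon_0/2$. There are at most $n^{s_0+2}$ families with $|S|\le s_0$. When $N\ge C\log n\log\log n$, this number is at most $e^{\eta\varepsilon_0N/16}$. By Lemma 2, whp every cheap family has $K(S)>(1-\varepsilon_0)N$, and so it is dominated by Eq. 13. Proposition 1 completes the proof. ∎

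Proposition 1 also shows that any $N$ with $N/\log n\to\infty$ suffices if the search is limited to a fixed number of parents, at least $d$. The factor $\log\log n$ is therefore due entirely to cheap families.

### 3.2 Small Sample Size

We now prove Theorem 1(b). Let $i$ be last in a topological order of $m^*$, and let $T=\Pi_i^*$. Adding parents to $i$ creates no cycle. We first find a set that determines the labels, and then show that every $\alpha$ prefers it.

*A determining set.* Let $b=\lfloor\frac14\log_rN\rfloor$ and take any set $S_0$ of $b$ variables outside $T\cup i$. Its configurations have probability at most $(1-\eta)^b$ each. They can therefore be divided greedily into $b$ groups of probability at most $2/b$. Whp each group contains at most $3N/b$ rows.

Assign to each group its own list of at least $n/(2b)$ further variables, and reveal their columns one at a time. By (A1), each column agrees with $D_i$ on all rows of its group with conditional probability at least $\eta^{3N/b}$. This is at least $n^{-1/2}$ when $N\le c\log n\log\log n$. So whp every list contains such a column. Add one from each list to $S_0$, and call the result $S$. The labels are constant on the cells of $S$, and $Q:=r^{|S|}\le\sqrt N$.

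*Comparison of scores.* Consider a cell of $T$ with $M$ rows. Whp, in each such cell, $M\ge cN$ and at least $cM^2$ pairs of rows have different labels. Let $a=\alpha r^{-|T|}$ and

$$\varphi(u)=\log\frac{u+a/r}{u+a},$$

which is increasing in $u$. With parents $T$, a row with counts $u,v$ contributes

$$\varphi(u)+\log\frac{v+a/r}{u+a/r}\le\varphi(u)-\frac{u-v}{M+a}.$$

The sum of $u-v$ over the cell is the number of pairs with different labels. The cell thus contributes at most

$$\sum_{u=0}^{M-1}\varphi(u)-\frac{cM^2}{M+a}.$$

With parents $T\cup S$, the cell splits into at most $Q$ cells with constant labels. A row with $u$ predecessors in its smaller cell contributes $\varphi(Qu)$, and each value of $u$ occurs at most $Q$ times. The contribution is therefore at least

$$\sum_{u=0}^{M-1}\varphi\big((u-Q)_+\big)\ge\sum_{u=0}^{M-1}\varphi(u)-Q\big(\varphi(M)-\varphi(0)\big)\ge\sum_{u=0}^{M-1}\varphi(u)-\frac{Q(r-1)M}{M+a}.$$

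Since $Q=o(M)$, the larger parent set wins in every cell of $T$, for all $a>0$ at once. ∎

### 3.3 Large Scale Parameter

We turn to Theorem 1(c). By part (b) we may assume $N/\log n\to\infty$. If $\lambda\ge CN$, Eq. 7 shows that deleting any edge raises the score by at least $\lambda-N\log r-o(N)>0$. This proves the second statement.

For the first statement, let $N\le n^{1/4}$. Reveal the columns in a topological order of $m^*$, starting with node $j$. Consider $i\ne j$ with $j\notin T:=\Pi_i^*$. Fix a configuration $\pi$ of $T$ and a label $x$ with $\theta=P(x|\pi)\ge1/r$. Take two cells of $T\cup j$ extending $\pi$, with sizes $M_1\ge M_2$, and let $\hat\theta_1,\hat\theta_2$ be the frequencies of $x$ in them. Whp $M_2\ge cN$ for every such $i$.

Put $\delta^2=c_1\log n/N$ for a small constant $c_1$. Given earlier columns with $M_2\ge cN$, the event

$$\hat\theta_1\ge\theta+\delta,\qquad\hat\theta_2\le\theta$$

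has probability at least $c(N+1)^{-1}e^{-CN\delta^2}\ge n^{-1/2}$. Here we used the method of types for the first cell and the central limit theorem for the second. So whp this event occurs for some $i$, which we now fix.

Let $\tau=N/(N+\alpha)$ if $\alpha\ge1$, and $\tau=1$ otherwise. Let $\tilde P$ be the mixture of $\hat P$ and the uniform distribution with weights $\tau$ and $1-\tau$. For $\alpha\ge1$ and bounded $|A|$, Stirling's formula gives

$$F_\alpha(A)=-(N+\alpha)H_{\tilde P}(X_A)+\alpha|A|\log r+O(\log(1+N/\alpha)),$$

and the error is $O(\tau\log N)$. For $\alpha<1$ we use Eq. 4. In both cases, adding $j\to i$ changes the score by

$$\frac N\tau I_{\tilde P}(X_i;X_j|X_T)+O\big(\tau(\log N+\lambda_+)\big).$$

Under $\tilde P$ both cells have mass at least $c$. The conditional probability of $x$ in cell $l$ is $1/r+\tau_l(\hat\theta_l-1/r)$, where $\tau_1\ge\tau_2\ge0$ and $\tau_1\ge c\tau$. These two probabilities differ by at least $c\tau\delta$. By Pinsker's inequality, the change in score is at least

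$$\tau\,(c_2\log n-C\log N-C\lambda_+).$$

This is positive if $N\le n^c$ and $\alpha\ge n^{-c}$ with $c$ small enough. ∎

**Corollary 1:** *Under (A1)–(A3), if $N\le n^c$, then whp no joint maximizer $(\alpha,m)$ of $p(D|\alpha,m)$ has $m$ equivalent to $m^*$.*

*Proof.* By Theorem 1(b) we may assume $N/\log n\to\infty$, so that whp ${\rm ep}(i|\Pi_i^*)\ge1$ for all $i$. Differentiating Eq. 1 gives

$$\frac{\partial\sigma_\alpha(i|S)}{\partial\log\alpha}\ge{\rm ep}(i|S)-\alpha(1+\log N).$$

Any $\alpha$ maximizing $p(D|\alpha,m^*)$ is thus at least $1/(1+\log N)$, and it fails by Theorem 1(c). ∎

## 4 The Exact Threshold

Let $B(i,L)$ be the ball of radius $L$ around $i$ in the skeleton of $m^*$. We add one assumption, with a fixed constant $C_0$.

* **(A4) Mixing.** For all $i$, $L\ge1$, $A\subseteq V\setminus i$ and all states,
$$\big|\log P(x_i|x_A)-\log P(x_i|x_{A\cap B(i,L)})\big|\le\psi(L):=C_0e^{-L/C_0}.$$

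The threshold balances the supply of candidate parent sets against the probability that one of them memorizes enough labels. The supply is measured by the solution $\beta$ of

$$\sum_{j\in V}e^{-\beta H(X_j)}=1. \tag{15}$$

Since $\eta\le H(X_j)\le\log r$, $\beta$ is of order $\log n$.

The probability is governed by a variant of the rate-distortion function for erasures [6]. An *erasure rule* for a pair $(Y,Z)$ generates a binary variable $E$ from $(Y,Z)$, possibly at random. Put $W=*$ if $E=1$, and $W=Y$ otherwise. The cost of the rule is

$$J=I(Z;E)+I(Y;W|Z)=I(Y,Z;E)+P(E=0)\,H(Y|Z,E=0). \tag{16}$$

Let $R(Y|Z;\delta)$ be the least cost subject to $P(E=1)\le\delta$. Define

$$\rho(i,A)=R\Big(X_i\,\Big|\,X_A;\frac{H(X_i|X_A)}{\log r}\Big),\qquad\rho=\min_{i,\ A\subseteq V\setminus i}\rho(i,A),\qquad N^*=\frac\beta\rho\log\log n. \tag{17}$$

Erased rows will correspond to new rows, which cost $\log r$ each in the score. The erasure level in Eq. 17 is the point at which memorizing breaks even.

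**Theorem 2:** *Assume (A1)–(A4). For each $\xi\in(0,1)$ there are $c,C>0$ such that the following hold whp.*

*(a) If $N\ge(1+\xi)N^*$, then every $\alpha$ satisfying Eq. 5 succeeds.*

*(b) If $N\le(1-\xi)N^*$, then every $\alpha\ge e^{-cN}$ fails.*

Under these assumptions, the single choice $\alpha=\exp(-\sqrt{N\log n})$ is therefore asymptotically optimal for every network, among all choices with $\alpha\ge e^{-o(N)}$. This includes choices made with knowledge of both the data and $P$.

**Lemma 3:** *Under (A1) and (A3):*

*(i) $R(Y|Z;\delta)$ is Lipschitz on $\delta\ge\eta/(2\log r)$, uniformly over all pairs in which $Y$ has $r$ states.*

*(ii) $\eta\gamma/\log r\le\rho\le\log r$.*

*(iii) If $T\subseteq A$, then $|\rho(i,A)-\rho(i,T)|\le C\,I(X_i;X_A|X_T)$.*

*Proof.* (i) The cost is convex in the rule. So $R$ is convex and nonincreasing in $\delta$, with values in $[0,\log r]$.

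(ii) An admissible rule in Eq. 17 has $P(E=0)\ge\gamma/\log r$. On $E=0$, the divergence of $P_{Y|W,Z}$ from $P_{Y|Z}$ is at least $-\log(1-\eta)\ge\eta$.

(iii) Let $Y=X_i$. The second form of Eq. 16 shows that a rule based on $(Y,X_T)$ costs no more with $Z=X_A$ than with $Z=X_T$. Conversely, any rule satisfies $I(X_T;E)\le I(X_A;E)$ and $I(Y;W|X_T)\le I(Y;W|X_A)+I(Y;X_A|X_T)$. The two erasure levels differ by $I(Y;X_A|X_T)/\log r$, and both are at least $\eta/\log r$. Now use (i). ∎

By Theorem 1 and a passage to subsequences, we may assume from now on that $N$ is of order $\log n\log\log n$. Then $\log N\sim\log\log n$. Put $\Lambda=\lceil\log^2N\rceil$. Balls of radius $\Lambda$ contain $e^{O(\log^2N)}=n^{o(1)}$ nodes, and $\psi(\Lambda)=o(N^{-2})$.

### 4.1 Above the Threshold

By Proposition 1 and Lemma 2(i), it suffices to show that whp every cheap family with $|S|\le s_0$ is dominated. Let $\varepsilon\le\eta\varepsilon_0/2$ be small in terms of $\xi$, and choose $k$ by Lemma 2(ii). There are now only $e^{O(N)}$ families with $|S|\le s_0$. Hence Eq. 14 with $q=o(1)$ can be applied to all of them simultaneously.

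Link two nodes of $S$ if their distance is at most $\Lambda$, and call the resulting components *clusters*. By (A4) and the chain rule, the law of $X_S$ is within a factor $1+o(1)$ of the product of the laws of its clusters. Let $S^\circ$ contain one node from each cluster. A given $S^\circ$ arises from at most $e^{O(\log^3N)}=e^{o(N)}$ sets $S$.

*Case 1: $|S^\circ|\le\varepsilon_1\log N$.* For a small enough constant $\varepsilon_1$, the number of these families is at most

$$\exp\big(\varepsilon_1\log N\log n+o(N)\big)\le e^{\eta\varepsilon_0N/16}.$$

The cheap ones are dominated, as in the proof of Theorem 1(a).

*Case 2: $\sum_{j\in S^\circ}H(X_j)>(1+\varepsilon)\log N$.* By Chebyshev's inequality, the configurations of $S^\circ$ with probability above $N^{-1-\varepsilon/2}$ have total mass $o(1)$. Each row is thus new with conditional probability $1-o(1)$. These families are dominated by Eqs. 14 and 13.

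*Case 3: all remaining families.* By Eq. 15, at most $N^{(1+\varepsilon)\beta}$ sequences of nodes of a given length have entropies summing to at most $(1+\varepsilon)\log N$. So there are at most $e^{N(\rho'+o(1))}$ remaining families, where

$$\rho'=\frac{1+\varepsilon}{1+\xi}\,\rho.$$

Put $T=S\cap B(i,L)$ and $S'=S\setminus B(i,L')$. By (A4) and the chain rule, we can choose first $L$ and then $L'>L$, as constants depending on $\varepsilon$, so that

$$P(x_i|x_S)\le e^\varepsilon P(x_i|x_T),\qquad P(x_T|x_{S'})\le e^\varepsilon P(x_T). \tag{18}$$

Write $Y=X_i$ and $Z=X_T$. Let $W_t=*$ if row $t$ is new, and otherwise let $W_t$ be the label of the first row in its cell. Let $E_t=1$ if the configuration of $S'$ in row $t$ has probability below $1/N$, and $E_t=0$ otherwise.

We claim that whp, for all these families, $E_t$ equals the indicator that row $t$ is new in all but $\varepsilon N$ rows. There are more than $\varepsilon_1\log N$ clusters and at most $s_0$ nodes. Hence at least $c\log N$ clusters have bounded size and lie in $S'$. For each of them, the negative log-probability of its configuration is bounded. Its variance is at least $c$, because by (A3) its largest value exceeds its mean by at least $\gamma$. The Berry–Esseen theorem then gives

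$$\Pr\Big(\frac1{N\log N}\le P(X_{S'})\le\frac{\log N}N\Big)=o(1).$$

Rows above this range occupy $O(N/\log N)$ cells of $S$, so $o(N)$ of them are new. The conditional probability that a row lies below the range and is not new is at most $1/\log N$. Eq. 14 proves the claim.

Next we bound the empirical cost of $(E,W)$. By Eq. 18,

$$P(D_i|D_S)\,e^{N\hat I(Y;W|Z)}\le e^{\varepsilon N}e^{-N\hat H(Y|W,Z)}\le e^{\varepsilon N}\sum_\theta\prod_t\theta(y_t|W_t,z_t),$$

where $\theta$ ranges over the $N^{O(1)}$ possible empirical conditional distributions. Each product sums to one over $D_i$, since $W_t$ depends only on $D_S$ and on earlier labels. Therefore

$$\mathbb E\big[e^{N\hat I(Y;W|Z)}\,\big|\,D_S\big]\le N^{O(1)}e^{\varepsilon N}.$$

Since $E$ is a function of $D_{S'}$, the same argument gives the same bound for $\mathbb E[e^{N\hat I(Z;E)}|D_{S'}]$. Combine the two by iterated expectation. Markov's inequality and a union bound show that whp all families in Case 3 satisfy

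$$\hat I(Z;E)+\hat I(Y;W|Z)\le\rho'+3\varepsilon. \tag{19}$$

Suppose that a cheap one has $K(S)\log r\le N(H(Y|Z)+\varepsilon)$. Erase its new rows and its mismatches. This defines an erasure rule $(E',W')$ for the empirical law of $(Y,Z)$, with erasure probability at most $H(Y|Z)/\log r+C\varepsilon$. That law lives on a bounded alphabet and is within $o(1)$ of the true one. By Lemma 3(i), the rule costs at least $\rho-C\varepsilon$.

However, $(E',W')$ differs from $(E,W)$ in at most $2\varepsilon N$ rows. By Fano's inequality their empirical costs differ by $O(\varepsilon\log(1/\varepsilon))$. The constants in these last estimates do not depend on $L$, so for small $\varepsilon$ this contradicts Eq. 19.

Thus every cheap family in Case 3 has $\sigma_\alpha(i|S)\le-N(H(Y|Z)+\varepsilon)$. By Eq. 7 it is dominated by $T$ when $\lambda\le cN$. This proves Theorem 2(a). ∎

### 4.2 Below the Threshold

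By Theorem 1(c) we need only treat $\alpha\le1$. Let $\varepsilon$ be small in terms of $\xi$. We construct one graph that beats $m^*$ for all $0\le\lambda\le cN$.

*Step 1: a local rearrangement.* Let $(i,A)$ attain $\rho$, and choose $L$ with $\psi(L)\le\varepsilon$. Put $U=B(i,L)\setminus A$, which contains $i$. Let $T$ consist of the nodes outside $U$ that share a family of $m^*$ with a node in $U$. Both sets have bounded size, and $X_U$ is independent of the other variables given $X_T$. The sets $A$ and $V\setminus U$ agree on $B(i,L)$. So Lemma 3(iii) and (A4) give

$$\rho(i,T)=\rho(i,V\setminus U)\le\rho+C\varepsilon.$$

In a topological order of $m^*$, move $U$ to the end, with $i$ first among its nodes. Define a graph $m'$ as follows.

* A node of $U$ has as parents $T$ and the earlier nodes of $U$.
* A node $j\in T$ has as parents $\Pi_j^*\setminus U$ and the earlier nodes of $T$.
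* All other nodes keep their parents.

Then $P$ factorizes according to $m'$. For nodes of $U$ this is the conditional independence just noted. For $j\in T$, consider the law of $j$ and its original predecessors, and sum out the variables in $U$. This merges the factors involving $U$ into a function of variables in $T$, so the conditional law of $X_j$ depends only on its new parents. The remaining nodes have no parent in $U$, and their conditional laws are unchanged.

The two graphs differ in boundedly many families of bounded size. For both, the conditional entropies sum to $H(X_V)$. By Eq. 7,

$$\log p(D|\alpha,m')\ge\log p(D|\alpha,m^*)-C_L\lambda-o(N). \tag{20}$$

Write $Y=X_i$, $Z=X_T$ and $\delta_0=H(Y|Z)/\log r$. It suffices to find whp a set $S$, disjoint from $U\cup T$, with

$${\rm ep}(i|T\cup S)=0,\qquad K(T\cup S)\le(\delta_0-\varepsilon)N. \tag{21}$$

Adding $S$ to the parents of $i$ in $m'$ creates no cycle. By Eqs. 2 and 7 it gains at least $\varepsilon N\log r-o(N)$, which exceeds the loss in Eq. 20 for $\lambda\le cN$. We condition on $D_{U\cup T}$ and assume that the empirical law of $(Y,Z)$ is within $o(1)$ of the true one.

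*Step 2: independent candidates.* Divide the simplex of marginal distributions into $N^{O(1)}$ cubes of side $N^{-2}$. Some cube contributes at least $N^{-O(1)}$ to Eq. 15. If $p$ is the marginal of one of its nodes, the cube contains at least $e^{\beta H(p)-o(\log n)}$ nodes. Losing a factor $n^{o(1)}$, keep only nodes at distance greater than $\Lambda$ from each other and from $U\cup T$.

Reveal their columns one at a time. By (A4), each conditional law is pointwise at least $\frac12\mu$, where $\mu=p^{\otimes N}$. Rejection sampling therefore retains each column with probability $\frac12$, in such a way that the retained columns are i.i.d. with law $\mu$. For any $s=O(\log N)$, we obtain whp $s$ disjoint lists of

$$M=e^{\beta H(p)-o(\log n)}$$

such columns.

*Step 3: a distribution on memorizing matrices.* Take an optimal erasure rule at level $\delta_0-4\varepsilon$, and replace it by a fair coin with probability $\varepsilon$. The resulting rule has erasure probability $\delta\le\delta_0-3\varepsilon$ and cost $J\le\rho+C\varepsilon$. Let $\kappa(w|y,z)$ be its conditional law of $W$, and put

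$$q(*|z)=\delta,\qquad q(y|z)=(1-\delta)P(Y=y|Z=z,E=0).$$

These numbers are bounded below by a constant depending on $\varepsilon$. The second form of Eq. 16 says that

$$\mathbb E\,{\rm KL}\big(\kappa(\cdot|Y,Z)\,\|\,q(\cdot|Z)\big)=J.$$

For a configuration $x$ of $s$ variables, let $\iota(x)=-\log p^{\otimes s}(x)$. By (A3), under $p^{\otimes s}$ this quantity is asymptotically normal with variance of order $s$. We can thus choose $s\sim\log N/H(p)$ so that $\Pr(\iota>\log N)=\delta+o(1)$.

Call $x$ *rare* if $p^{\otimes s}(x)\le1/(N\log^3N)$, and *frequent* if $p^{\otimes s}(x)\ge(\log^3N)/N$. These classes have probabilities $\delta+o(1)$ and $1-\delta+o(1)$. For each $z$, let $G_{*,z}$ be the rare class. Cut the frequent class along intervals of $\iota$ into sets $G_{y,z}$ of probability $q(y|z)+o(1)$.

Generate an $N\times s$ matrix with independent rows as follows. For row $t$, draw $w$ from $\kappa(\cdot|y_t,z_t)$, and then draw $x$ from $p^{\otimes s}$ conditioned on $G_{w,z_t}$. The density $f_t$ of this row with respect to $p^{\otimes s}$ is bounded, and it is symmetric in the $s$ coordinates. The divergences of the rows from $p^{\otimes s}$ sum to $N(J+o(1))$.

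For a nonempty set $I$ of columns, let $f_{t,I}$ be the marginal density. By symmetry and Han's inequality [6], the entropy of the columns $I$ in a row is at least $|I|/s$ times that of the whole row. Hence $\sum_t\log f_{t,I}$ has mean at most $|I|N(J+o(1))/s$. Its terms are bounded above. They have bounded second moments, because $u\log^2u$ is bounded on bounded subintervals of $(0,\infty)$. Bernstein's inequality shows that

$$\sum_t\log f_{t,I}\le\frac{|I|}sN(J+2\varepsilon)\qquad\text{for all nonempty }I, \tag{22}$$

except with probability $2^se^{-cN/s^2}$. Also, at most $(\delta+\varepsilon)N$ rows are rare, except with probability $e^{-cN}$.

Each row repeats an earlier rare row with conditional probability at most $C/\log^3N$. So all rare rows are distinct with probability at least $e^{-CN/\log^3N}$. This is much larger than the two exceptional probabilities. The three events therefore hold together with probability at least $e^{-o(N/s)}$.

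Condition on them, and let $f$ be the density of the resulting matrix with respect to $\mu^{\otimes s}$. By Eq. 22, its marginal densities satisfy

$$f_I\le b^{|I|},\qquad b=e^{N(J+3\varepsilon)/s}.$$

Every matrix with $f>0$ satisfies Eq. 21 when used as $D_S$. Indeed, rare rows form cells of size one. A frequent row lies in $G_{y_t,z_t}$, so its cell determines its label. The frequent rows occupy at most $r^{|T|}N/\log^3N$ cells.

*Step 4: such a matrix occurs in the data.* We use the second-moment argument behind the multivariate covering lemma [9]. Let $\bar f$ be the average of $f$ over the $M^s$ ways of choosing one column from each list. Then $\mathbb E\bar f=1$. Grouping pairs of choices by the set $I$ of lists in which they coincide gives

$$\mathbb E\bar f^{\,2}\le\sum_IM^{-|I|}\int f_I^2\,d\mu^{\otimes I}\le(1+b/M)^s.$$

Since $N\le(1-\xi)N^*$, we have $\log b\le(1-\xi)(1+C\varepsilon+o(1))\beta H(p)$. For small $\varepsilon$ it follows that $b/M\le n^{-c}$, and so $\mathbb E\bar f^{\,2}\to1$. Hence $\bar f>0$ whp. This yields a set $S$ as in Eq. 21 and proves Theorem 2(b). ∎

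## 5 Example

Conditions (A1)–(A4) hold for disjoint copies of any fixed positive, faithful network with non-uniform marginals. They also hold for a stationary Markov chain with a fixed positive transition matrix, provided that its rows are not all equal and its stationary law is not uniform.

The constant in Theorem 2 is explicit for $n$ independent binary variables with success probability $p<1/2$. Let $h$ be the binary entropy function and $\delta=h(p)/\log2$, so that $\delta\ge2p$. Eq. 15 gives $\beta=\log n/h(p)$. By Lemma 3(iii) we may take $A=\emptyset$ in Eq. 17. The cost is then $H(Y)-P(E=1)H(Y|E=1)$, which is least when the erased fraction is $\delta$ and includes all the successes. Thus

$$N^*=\frac{\log n\,\log\log n}{h(p)\,\big[h(p)-\delta\,h(p/\delta)\big]}.$$

For $p=0.1$ the coefficient is about $37.5$. This is an asymptotic value, and the error terms in our proof decay slowly.

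The graph constructed below this threshold gives one variable about $\log N/h(p)$ parents. They form an accidental functional dependency, of the kind studied for random databases in [8]. The rows split into singleton cells and comparatively few other cells, each with a constant label. Adding these parents lowers the effective number of parameters, which is the phenomenon of negative degrees of freedom identified in [18].

The case $p=1/2$ shows why (A3) is needed. If $n-1\ge3\log_2N$, then whp the other variables separate all rows. Taking them as parents of $X_i$ gives a score of exactly $-N\log2$. By Eq. 6, this beats the empty parent set throughout the range in Eq. 5, once $C$ is large. A similar failure for uniform sources is known in Bayesian estimation of Markov order [7].

Finally, tests of conditional independence can recover sparse Gaussian networks from logarithmically many samples under strong faithfulness [12]. In our discrete setting, Proposition 1 shows that BDeu with a fixed limit on the number of parents needs only $N/\log n\to\infty$. Under (A1)–(A3), the scale parameter alone can take the place of that limit, and the sample size it then requires is of order $\log n\log\log n$.
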